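# Trading Subset Queries for Positive Examples in Structural Domains

Claude

*Autonomous unpublished manuscript*

**Keywords:** concept learning, structural domains, conjunctive concepts, positive examples, one-sided error, subset queries, hypergraph containers.

**Abstract.** Haussler's algorithm for existential conjunctive concepts on scenes with at most $k$ objects uses positive examples and subset queries, each in a quantity nearly linear in the number $n$ of relations. We determine the cost of using fewer queries, for learners that, like his, either ignore negative examples or keep their hypothesis inside the target. For Boolean relations, fixed $k\ge2$ and $1\le q\le c_kn$ queries, the number of examples needed for error $\epsilon$ is $n^{w}/(\epsilon q^{\lceil w/2\rceil})$, up to a factor polylogarithmic in $n$. The exponent $w$ is the size of the largest irredundant cover of the symmetric group by cosets of one- and two-point stabilizers, and we show that $w=k^4/2-O(k^3)$. With $C_kn$ queries, $O(1/\epsilon)$ examples suffice. Thus saving a constant factor in queries raises the sample size by a factor $n^{k^4/4-O(k^3)}$. The lower bound needs no complexity assumption and allows any hypothesis space. The upper bound is attained in polynomial time, using a container lemma for a set that can be examined only through group tests.

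## 1. Introduction

Haussler (1989) studied the problem of learning *existential conjunctive concepts*. Such a concept asserts that a scene contains distinct objects with specified attributes and specified relations among them. He showed that finding a concept of this form consistent with a sample is NP-hard, even for two-object scenes. He then gave an algorithm that avoids the difficulty by making *subset queries*, which ask whether a proposed concept is contained in the target (his Theorem 3). For a fixed bound $k$ on the number of objects, with $n$ relations and error $\epsilon$, it uses $O((n/\epsilon)\log(n/\epsilon))$ examples and a proportional number of queries.

This algorithm has two attractive properties: it needs no negative examples, and its hypothesis is always contained in the target. Its expensive ingredient is the teacher who answers the queries. Since examples are often easier to come by than a teacher's time, it is natural to ask how many queries can be saved by drawing more examples. If both properties are given up and computation is free, Haussler's Theorem 2 shows that no queries are needed. We consider learners that keep at least one of the two properties, and call them *cautious* (Section 2.2).

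This is close to the original model of Valiant (1984). The case without queries was characterized by Natarajan (1987), with sharp sample bounds by Kivinen (1995). Recently Hanneke, Mehrotra, Velegkas and Zampetakis (2026) characterized the classes on finite domains that are learnable in Valiant's model with membership queries. Their result determines the combined number of examples and queries within polynomial factors. For fixed $k$ and Boolean relations all the quantities in our problem are polynomial, so it does not give the rate of exchange between the two resources. We know of no earlier result that does.

The rate turns out to depend on one number, the *width* $w=w(k)$ of the domain. Informally, this is the largest number of atomic formulae that can be needed to explain why a single scene is negative. It is $\lfloor(k+1)^2/4\rfloor$ when objects have only attributes, and $k^4/2-O(k^3)$ when there are also binary relations (Proposition 1, Section 2.3). For Boolean relations, fixed $k\ge2$, large $n$ and $\epsilon\le1/4$, we obtain the following sample sizes. Here $c_k$ and $C_k$ are positive constants, and $\tilde\Theta$ hides factors polylogarithmic in $n$.

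| Queries allowed | Examples needed by a cautious learner |
|---|---|
| $q=0$ | $\Theta(n^w/\epsilon)$ |
| $1\le q\le c_kn$ | $\tilde\Theta\big(n^w/(\epsilon q^{\lceil w/2\rceil})\big)$ |
| $q\ge C_kn$ | $O(1/\epsilon)$ |

The last two rows do not meet. At $q=c_kn$ the learner still needs on the order of $n^{\lfloor w/2\rfloor}$ examples. For scenes with three objects, enough to build an arch, the width is 6 and the trade-off is $n^6/q^3$. In this case a cautious learner with $o(n^3)$ examples must make $\Omega(n)$ queries, whatever its running time and hypothesis space.

The lower bound is proved in Section 3 (Theorem 1). There we also show that with many-valued linear attributes, no sample size independent of the number of values can make up for a shortage of queries (Proposition 2). The upper bounds are proved in Section 4 (Theorem 2). Their main ingredient is a variant of the hypergraph container method (Lemma 3). We close in Section 5 with some open problems.

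## 2. Scenes, learners, and width

### 2.1. Scenes and concepts

Except in Proposition 2, all relations take the values 0 and 1. There are $n\ge2$ attributes, viewed as unary relations, and $n$ binary relations. Our theorems also cover the *attribute-only* case, in which the binary relations are absent. Throughout, $k\ge2$ is fixed, and constants in bounds on examples, queries and time may depend on it.

A *tuple* is a sequence of one or two distinct indices; in the attribute-only case it has length one. A *scene* with objects $1,\dots,j$, where $j\le k$, assigns a value $R(a)$ to each relation $R$ and each tuple $a$ of the right length. An *atom* is a formula $R(x_u)=v$, where $u$ is a tuple of variable indices and $v\in\{0,1\}$. An *existential conjunctive concept* is given by a list of variables and a set of atoms over them. It contains a scene if some 1-1 mapping of the variables to objects makes all the atoms true. Following Haussler, we write $\exists^*$ for this kind of quantification.

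Let $\mathrm{Sym}(j)$ be the group of permutations of $\{1,\dots,j\}$. For a set $T$ of atoms over $x_1,\dots,x_j$, let $\pi T$ be the result of renaming the variables by $\pi$. We say that a $j$-object scene *obeys* $T$ if all atoms of $T$ are true when $x_i$ is read as object $i$. Let $[T]$ be the set of $j$-object scenes that obey $\pi T$ for some $\pi\in\mathrm{Sym}(j)$. If a concept contains any $j$-object scene, then its $j$-object scenes form a set $[T]$, as we see by adding unused variables.

A *subset query* asks whether an existential conjunctive concept is contained in the target (see Note 1). A *membership query* asks whether a scene belongs to the target. The latter is a special case of the former, since one can ask about the concept that describes the scene completely.

We also use a more abstract kind of question. A *group test* on an unknown set $S$ names a set $A$ and receives the answer *hit* if $A\cap S\ne\emptyset$, and *miss* otherwise.

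### 2.2. Cautious learners

**Definition.** Let $0<\epsilon\le1/4$. A learner draws $m$ independent examples from an unknown distribution $P$ on the scenes of a nonempty target $\phi$, makes at most $q$ subset queries, and returns an arbitrary set $h$ of scenes. It may be adaptive and randomized. It is *cautious* if, for all $\phi$ and $P$,

(a) $P(h)\ge1-\epsilon$ with probability at least $7/8$, and

(b) each fixed scene outside $\phi$ belongs to $h$ with probability at most $1/8$.

Either property of Haussler's algorithm makes a PAC learner with confidence $7/8$ cautious. Suppose first that the learner sees only the positive examples from a distribution $D$, while its error is measured under $D$. Taking $D=P$ gives (a). Taking $D$ to be an equal mixture of $P$ and one negative scene gives (b). Suppose instead that the learner may see both kinds of examples but must return a subset of the target. Then taking $D=P$ gives both conditions.

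### 2.3. The width of a structural domain

For tuples $u$ and $a$ of equal length, the *cylinder* $C(u,a)$ is the set of $\pi\in\mathrm{Sym}(k)$ with $\pi(u)=a$. These are the matchings that are eliminated when an atom on the variables $u$ is false of the objects $a$. A cover of $\mathrm{Sym}(k)$ by cylinders is *irredundant* if each member has a *private* permutation, one that lies in no other member. Every cover has an irredundant subcover, and this retains all members that had private permutations to begin with.

**Definition.** The *width* $w(k)$ is the largest size of an irredundant cover of $\mathrm{Sym}(k)$ by cylinders.

**Lemma 1.** If a $j$-object scene $y$ is not in $[T]$, then there is an $E\subseteq T$ with $|E|\le w(j)$ such that $y\notin[E]$.

*Proof.* Take the cylinder $C(u,a)$ for every atom $R(x_u)=v$ of $T$ and every $a$ with $R(a)\ne v$ in $y$. These cover $\mathrm{Sym}(j)$. Choose an irredundant subcover, and keep one responsible atom for each of its members. □

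**Proposition 1.** (i) The function $w$ is nondecreasing.

(ii) In the attribute-only case, $w(k)=\lfloor(k+1)^2/4\rfloor$.

(iii) With binary relations, $k(k-1)\le w(k)\le k^2(k-1)^2/2$, and for $k\ge6$,
$$w(k)\ge\tfrac12(k-2)(k-3)(k-4)(k-5).$$

*Proof.* For (i), read an irredundant cover of $\mathrm{Sym}(j)$ as a family of cylinders in $\mathrm{Sym}(j+1)$, and add the cylinders $\pi(j+1)=a$ for $a\le j$. The result is a cover. The old private permutations, extended to fix $j+1$, remain private.

For (ii), identify the cylinders with the cells of a $k\times k$ matrix. By the Frobenius–König theorem, a set of cells meets every permutation matrix if and only if it contains an $a\times b$ submatrix with $a+b=k+1$. No such submatrix contains another, so these are exactly the irredundant covers. Maximizing $ab$ gives the formula.

For (iii), fixing a pair $u$ and varying $a$ partitions $\mathrm{Sym}(k)$ into $k(k-1)$ cylinders. For the upper bound, assign to each member of an irredundant cover a binary cylinder that lies inside it and contains one of its private permutations. This assignment is 1-1, and there are at most $\binom k2k(k-1)$ binary cylinders.

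For the last bound, call the indices 1 and 2 *hubs* and the others *ordinary*. Consider the cylinders

1. $\pi(h)=h'$, for hubs $h,h'$;
2. $\pi(h)=i$ and $\pi(i)=h'$, for hubs $h,h'$ and ordinary $i$;
3. $\pi(i)=a$ and $\pi(j)=b$, for ordinary $i,j,a,b$ with $i\ne j$, $a\ne b$, $a\ne i$ and $b\ne j$.

Suppose $\pi$ avoids the first two kinds. Then $i=\pi(1)$ and $j=\pi(2)$ are ordinary and have ordinary images. Neither is a fixed point, since each is the image of a hub. Hence $\pi$ lies in a cylinder of the third kind, and we have a cover.

Now let $i,a,j,b$ be distinct ordinary indices. The product of 3-cycles $(1\;i\;a)(2\;j\;b)$ avoids the first two kinds. The only ordinary indices it moves to ordinary indices are $i$ and $j$. It is therefore private to the cylinder $\pi(i)=a,\ \pi(j)=b$. There are $(k-2)(k-3)(k-4)(k-5)/2$ such cylinders. □

Thus a single irredundant cover can use all but a vanishing fraction of the binary cylinders. Since also $w(k)\le k!$, we have $w(2)=2$ and, with binary relations, $w(3)=6$. From now on we write $w=w(k)$, which is always at least 2.

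## 3. Difficulty of learning with few queries

**Theorem 1.** Let $\epsilon\le1/4$ and $1\le q\le n/(9wk^4)$. Any cautious learner for existential conjunctive concepts over Boolean relations that makes at most $q$ subset queries needs
$$m\ \ge\ \gamma_k\,\frac{n^w}{\epsilon\,q^{\lceil w/2\rceil}}$$
examples, where $\gamma_k>0$ depends only on $k$. This holds even if every atom of the target has value 1.

*Proof.* Fix an irredundant cover $C(u_1,a_1),\dots,C(u_w,a_w)$ of $\mathrm{Sym}(k)$, and put
$$Q=k^4q,\qquad \sigma=9Q,\qquad b=\lfloor n/(w\sigma)\rfloor\ge1.$$
Choose disjoint sets $V_1,\dots,V_w$ of $\sigma b$ relations each, where the arity of the relations in $V_c$ is the length of $u_c$. Let $V$ be their union. For $S\subseteq V$ define
$$\phi_S=\exists^*x_1,\dots,x_k:\ \bigwedge_{c=1}^{w}\ \bigwedge_{R\in S\cap V_c}\big(R(x_{u_c})=1\big).$$
For $X\subseteq V$, let $y_X$ be the $k$-object scene in which $R(a_c)=0$ for each $c$ and each $R\in X\cap V_c$, and all other values are 1.

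**Lemma 2.** (i) The scene $y_X$ is outside $\phi_S$ if and only if $S\cap X$ meets every $V_c$.

(ii) A subset query about $\phi_S$ can be answered by making at most $k^4$ group tests on $S$.

*Proof.* The matchings of $\phi_S$ to $y_X$ that fail are those in the cylinders $C(u_c,a_c)$ for which $S\cap X$ meets $V_c$. By irredundancy, these cylinders cover $\mathrm{Sym}(k)$ exactly when all $w$ of them are present. This proves (i).

For (ii), the answer is yes if the queried concept is empty. It is no if the concept is nonempty and has fewer than $k$ variables, since the concept then contains a scene with fewer than $k$ objects. Otherwise, let $z$ be the $k$-object scene that has value 1 just where the queried concept requires it. Changing values from 0 to 1 cannot take a scene out of $\phi_S$, so the answer is yes exactly when $z\in\phi_S$. To decide this, for each pair of tuples $u,a$ of equal length, test the set
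$$\bigcup_{c:\,u_c=u}\{R\in V_c: R(a)=0\text{ in }z\}.$$
The answers determine which matchings fail, and there are at most $k^2+k^2(k-1)^2\le k^4$ tests. □

We may therefore treat the learner as making at most $Q$ group tests on $S$.

Divide each $V_c$ into $\sigma$ *rows* of $b$ relations. Divide $\{1,\dots,w\}$ into $\ell=\lfloor w/2\rfloor$ *teams* of size two, except that one team has size three if $w$ is odd. For each team and each $i\le\sigma$, the union of the $i$th rows of the team's sets $V_c$ is called a *block*. The blocks partition $V$, and each has at most $3b$ elements.

Let $S$ consist of one uniformly random element from each block, chosen independently. Let $\mathcal X$ be the family of sets obtained by choosing one block for each team, and then one element from each row of each chosen block. Thus $|\mathcal X|=\sigma^\ell b^w$.

Each $X\in\mathcal X$ has exactly one element in each $V_c$. By Lemma 2, for any $S'\subseteq V$ the scene $y_X$ is negative for $\phi_{S'}$ exactly when $X\subseteq S'$. This has two consequences.

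1. Every $y_X$ with $X\in\mathcal X$ is positive for $\phi_S$, because $X$ has two elements in the same block.
2. The scene $y_X$ is negative for $\phi_{S\cup X}$, and at most $2^\ell$ of the scenes $y_{X'}$ with $X'\in\mathcal X$ are. Indeed, a set $X'\subseteq S\cup X$ in $\mathcal X$ must use the same blocks as $X$, and $S$ adds at most one element to each of these.

Let $P$ give probability $1-4\epsilon$ to $y_\emptyset$ and spread the remaining $4\epsilon$ uniformly over the scenes $y_X$ with $X\in\mathcal X$. Note that $P$ does not depend on $S$. Draw $X$ uniformly from $\mathcal X$, independently of everything else. We compare two runs of the learner that use the same coin flips.

In the first run, the target is $\phi_S$ and the examples come from $P$. A hypothesis with $P(h)\ge1-\epsilon$ contains at least three quarters of the scenes indexed by $\mathcal X$. By (a), $\Pr[y_X\in h]\ge\frac78\cdot\frac34=\frac{21}{32}$.

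In the second run, the target is $\phi_{S\cup X}$. The examples are the same, except that any example that is now negative is replaced by $y_\emptyset$. For fixed $S$ and $X$, these are independent draws from a distribution on positive scenes. By (b), $\Pr[y_X\in h]\le1/8$.

Let $O$ be the union of the tests that miss $S$ in the first run. If $X\cap O=\emptyset$, then every test of that run has the same answer for $S\cup X$ as for $S$. So the two runs are identical unless $X$ meets $O$ or some example is replaced. The latter event has probability at most $4\epsilon m2^\ell/|\mathcal X|$.

To bound the former, fix the examples and the coin flips, which are independent of $S$. The learner becomes a binary decision tree of depth at most $Q$. Suppose a leaf $\lambda$ is reached with probability $p_\lambda>0$ and determines the set $O_\lambda$. Since $S$ must avoid $O_\lambda$ to reach this leaf,
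$$p_\lambda\le\prod_{\text{blocks }B}\Big(1-\frac{|O_\lambda\cap B|}{|B|}\Big)\le e^{-|O_\lambda|/(3b)}.$$
There are at most $2^Q$ leaves, so
$$\mathbf E|O|\le3b\sum_\lambda p_\lambda\ln\frac1{p_\lambda}\le3bQ\ln2.$$
Each element of $V$ lies in $X$ with probability $1/(\sigma b)$, and $X$ is independent of $O$. Hence $X$ meets $O$ with probability at most $3Q\ln2/\sigma<1/4$.

Combining these estimates gives
$$\frac{21}{32}\le\frac18+\frac14+\frac{4\epsilon m2^\ell}{|\mathcal X|}.$$
Since $b\ge n/(2w\sigma)$, it follows that
$$m\ge\frac{\sigma^\ell b^w}{2^{\ell+4}\epsilon}\ge\frac{n^w}{2^{\ell+4}(2w)^w\,\epsilon\,(9k^4q)^{\lceil w/2\rceil}}.\qquad\Box$$

Lemma 2(i) also shows that concepts on $k$-object scenes can simulate DNF formulae with $w$ terms. Let each $V_c$ be a copy of the set of literals, let $S\cap V_c$ be the $c$th term, and let $X$ consist of the false literals. Auer, Long and Srinivasan (1998) gave a simulation of this kind for multiple-instance learning, using one object for each term. By Proposition 1, binary relations allow $k$ objects to carry nearly $k^4/2$ terms.

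Haussler also allows *linear* attributes, whose atoms confine a value to an interval, and his bounds do not depend on the number of values. A cautious learner cannot keep this feature without making linearly many queries.

**Proposition 2.** Consider two-object scenes with $2\sigma$ linear attributes, each taking the values $0,\dots,d+1$, where $d\ge21$. A cautious learner that asks at most $\sigma/2$ yes-or-no questions of any kind about the target needs at least $\sigma(d-1)/7$ examples.

*Proof.* Call the attributes $A_i$ and $B_i$, for $i\le\sigma$. For uniformly random $\theta\in\{1,\dots,d\}^\sigma$, take the target
$$\exists^*x:\ \bigwedge_i\ (\theta_i+1\le A_i(x)\le d+1)\text{ and }(0\le B_i(x)\le\theta_i-1).$$
In the scene $y_{i,v}$, where $1\le v\le d$, all $A$-values are $d+1$ and all $B$-values are 0, except that the first object has $A_i=v$ and the second has $B_i=v$. This scene is negative exactly when $v=\theta_i$. Let $P$ be uniform on the positive scenes $y_{i,v}$.

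The relative entropy of $P$ with respect to the uniform distribution on all the $y_{i,v}$ is $\ln\frac d{d-1}\le\frac1{d-1}$. Each answer carries at most one bit. So the mutual information between $\theta$ and the hypothesis satisfies
$$I(\theta;h)\le\frac m{d-1}+\frac\sigma2\ln2.$$
Let $\alpha_i=\Pr[y_{i,\theta_i}\in h]$, and let $\beta_i=\Pr[y_{i,v}\in h]$ for an independent uniform $v$. By (b), $\alpha_i\le1/8$. By (a), the average of the $\beta_i$ is at least $\frac78\cdot\frac34\cdot(1-\frac1d)\ge\frac58$. The independence of the $\theta_i$, Pinsker's inequality and convexity give
$$I(\theta;h)\ge\sum_iI(\theta_i;h)\ge2\sum_i(\beta_i-\alpha_i)^2\ge\frac\sigma2.$$
The result follows because $(1-\ln2)/2>1/7$. □

## 4. Learning from positive examples and queries

A positive example tells us that certain small sets of atoms are not contained in the target, namely those that would reject the example. By Lemma 1, it is safe to accept a new scene if every set of at most $w$ atoms that rejects it has been ruled out. This is the idea behind learning DNF formulae with few terms by means of CNF formulae (Valiant, 1984; Pitt & Valiant, 1988). It needs many examples because the list of excluded sets can have on the order of $n^w$ members.

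We use queries to replace this list with a much shorter one that is equally safe. The general plan of certifying a sample by queries and then applying Occam's razor appears in Hanneke, et al. (2026). Our task is to find the shortest list that a given number of queries can buy.

### 4.1. Compressing a family of sets with group tests

**Lemma 3.** Fix $t\ge2$. Let $V$ have $N\ge2$ elements, let $H$ be a family of subsets of $V$ of size at most $t$, and let $1\le r\le N/2$ be an integer. There is a deterministic polynomial time procedure that, for any unknown $S\subseteq V$, makes $O(r\log^2N)$ group tests on $S$ and returns a family $G$ of sets of size at most $t$ such that

(i) every member of $H$ contains a member of $G$,

(ii) if $S$ contains no member of $H$, then it contains no member of $G$, and

(iii) $|G|=O(N^t/r^{\lceil t/2\rceil})$.

The constants depend only on $t$.

This is a relative of the container lemmas of Balogh, Morris and Samotij (2015) and Saxton and Thomason (2015), and Step 3 below uses their device of capping degrees. The closest statement we know is Theorem A of Campos and Samotij (2024). For uniform $H$, its proof gives a family of size $O(N^t/r^{t-1})$ determined by $O(r)$ elements of $S$. However, it finds these elements by asking, possibly many times, whether a whole set is contained in $S$. Group tests are weaker. The sets that cause trouble are called crowded below. Each costs a factor $r$, and a member of $H$ has room for only $\lfloor t/2\rfloor$ disjoint ones. The extraction of clusters in Step 2 follows the spread decompositions of Alweiss, et al. (2021) and Kupavskii and Zakharov (2024).

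*Proof.* We maintain a set $O$ disjoint from $S$ and a family $F$ whose members are disjoint from $O$. Initially $O=\emptyset$ and $F=H$. The family $G=F\cup\{\{v\}:v\in O\}$ will always satisfy (i) and (ii), because we use only two operations.

- *Discard* a set $U$ known to miss $S$: add it to $O$ and delete the members of $F$ that meet it.
- *Shrink* some members of $F$ to a common subset $K$: replace them all by $K$. This is allowed when one of them, say $E$, is known to satisfy $E\setminus K\subseteq S$. Then $K\subseteq S$ would imply $E\subseteq S$.

Put $\Lambda=(1+2^tr)^{\lfloor t/2\rfloor}$ and $M_0=8\Lambda(N/r)^t$. While $|F|\ge M_0$, we perform the following round, in which $M$ denotes the size of $F$ at the start of the round.

**Step 1: remove frequent elements.** At most $2tr$ elements lie in more than $M/(2r)$ members. Test each of them. Discard those outside $S$, and remove those in $S$ from every member. If now $|F|\le M/2$, end the round.

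Otherwise, let $d(J)$ be the number of members of $F$ that contain $J$. Now $d(\{v\})\le M/(2r)$ for every $v$. Define
$$p_v=\frac rN+\frac{r\,d(\{v\})}M,\qquad p(J)=\prod_{v\in J}p_v.$$
Then $r/N\le p_v\le1$ and $\sum_vp_v\le(t+1)r$.

**Step 2: form clusters.** Call a nonempty set $J$ *crowded* if $d(J)>p(J)M/r$. By the definition of $p_v$, no singleton is crowded. Also
$$\sum_{J\text{ crowded}}p(J)\le\frac rM\sum_Jd(J)\le2^tr.$$
For each $E\in F$, choose a maximal collection of pairwise disjoint crowded subsets of $E$, and let $B(E)$ be its union. Then $E\setminus B(E)$ has no crowded subset. Each collection has at most $\lfloor t/2\rfloor$ members, so the sum of $p(B)$ over the distinct values $B$ of $B(E)$ is at most $\Lambda$.

For each such $B$, start with $F'=\{E:B(E)=B\}$, and repeat the following while $|F'|\ge p(B)M/(4\Lambda)$. Choose $K\supseteq B$ to maximize
$$|\{E\in F':K\subseteq E\}|\,/\,p(K),$$
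and remove from $F'$ the members that contain $K$. They form a *cluster* $\Gamma$ with *core* $K$. The *tail* of $E\in\Gamma$ is $E\setminus K$.

At most $M/4$ members are left over in all, so at least $M/4$ belong to clusters. Comparing $K$ with $B$ shows that every cluster satisfies
$$|\Gamma|\ge p(K)\frac M{4\Lambda}\ge\Big(\frac rN\Big)^t\frac{M_0}{4\Lambda}=2.$$
We also have the following two bounds.

1. For every cluster $\Gamma$ and set $J$, at most $p(J)|\Gamma|$ members of $\Gamma$ have a tail containing $J$. This is trivial if $J$ meets $K$, and otherwise follows by comparing $K$ with $K\cup J$.
2. For every nonempty $J$, at most $p(J)M/r$ members of all the clusters together have a tail containing $J$. This holds because no subset of a tail is crowded.

**Step 3: search for tails inside $S$.** Put
$$W_i=\frac M{4(t+1)2^{(t+4)i}},\qquad\eta=\frac{W_t}{2^{t+2}M}.$$
The constant $\eta$ depends only on $t$. Choose $s\in\{0,\dots,t\}$ so that at least $W_0$ members of clusters have tails of size $s$.

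An *item* is a member of a cluster together with a positive weight and a subset of its tail, called its *remainder*. The rest of the tail must be known to lie in $S$. We keep track of items with two kinds of *counter*.

- The counter $(\Gamma,J)$ counts the items from $\Gamma$ whose remainder contains $J$. Its *capacity* is $p(J)|\Gamma|$.
- For $J\ne\emptyset$, the counter $(*,J)$ counts all items whose remainder contains $J$. Its capacity is $p(J)M/r$.

The *load* that a collection of items puts on a counter is the total weight of the items it counts. Each item is counted by at most $2^{t+1}$ counters.

For $i=0,\dots,s$ we try to build a collection $I_i$ of items with remainders of size $s-i$ and total weight at least $W_i$, in which every load is at most $2^i$ times the capacity. For $I_0$, take the members with tails of size $s$, each with weight 1 and with its whole tail as remainder. The two bounds from Step 2 give the required loads.

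Given $I_i$ with $i<s$, start with $I_{i+1}$ empty. Call a counter *full* if the load that $I_{i+1}$ puts on it is at least $2^i$ times its capacity. Call an item of $I_i$ *available* if it has not yet been copied into $I_{i+1}$ and no full counter counts it. Let $f(v)$ be the total weight of the available items whose remainder contains $v$. While $I_{i+1}$ has total weight less than $W_{i+1}$, test the set
$$U=\Big\{v: f(v)\ge\frac{p_vW_i}{4(t+1)r}\Big\}.$$
If the answer is miss, discard $U$ and end the round. If it is hit, find some $v\in U\cap S$ by binary search. Then copy into $I_{i+1}$ every available item whose remainder contains $v$, removing $v$ from the remainder and dividing the weight by $p_v$.

There are three things to check.

*The stage is short.* Each hit adds weight at least $W_i/(4(t+1)r)$, which is at least $W_{i+1}/r$. So there are at most $r$ hits.

*The loads stay bounded.* Consider a counter with set $J$ whose load increases when items are copied using $v$. Then $v\notin J$, and the items responsible had remainders containing $J\cup\{v\}$. They were available and were counted by this counter, so it was not full. The corresponding counter for $J\cup\{v\}$ has $p_v$ times its capacity. By the load bound for $I_i$, the added load is therefore at most $2^i$ times the capacity. The new load is at most $2^{i+1}$ times the capacity, as required.

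*A miss makes progress.* At the time of a test, the loads due to $I_{i+1}$ sum to at most $2^{t+1}W_{i+1}$. On a full counter, the load due to $I_i$ is at most the load due to $I_{i+1}$. So the items of $I_i$ counted by full counters have total weight at most $2^{t+1}W_{i+1}$. The items already copied have total weight at most $W_{i+1}$, since every $p_v\le1$. Hence the available items have total weight at least $3W_i/4$.

Their remainders are nonempty, so $\sum_vf(v)\ge3W_i/4$. The elements outside $U$ contribute at most $W_i/4$ to this sum. The counter $(*,\{v\})$ gives $f(v)\le2^ip_vM/r$. Therefore
$$\frac{|U|}N+\frac1M\sum_{v\in U}d(\{v\})=\frac1r\sum_{v\in U}p_v\ge\frac{W_i}{2^{i+1}M}\ge2\eta.$$
Every element of $U$ lies in a member of $F$, so $U\cap O=\emptyset$. Thus discarding $U$ either adds at least $\eta N$ new elements to $O$ or deletes at least $\eta M/t$ members of $F$.

**Step 4: shrink.** If $I_s$ is completed, then the tails of all its items lie in $S$. The counters $(\Gamma,\emptyset)$ show that the clusters represented in $I_s$ have total size at least $W_s/2^s\ge4\eta M$. Shrink each of these clusters to its core. Since each has at least two members, $|F|$ falls by at least $2\eta M$. This ends the round.

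The size of $F$ never increases. Every round either multiplies it by at most $1-\eta/t$ or adds at least $\eta N$ elements to $O$. Since $|H|\le(N+1)^t$, there are $O(\log N)$ rounds, each making $O(r\log N)$ tests. Only cores and counters involving at most $t$ elements need be examined, so the time is polynomial. At the end, $|G|\le M_0+N=O(N^t/r^{\lceil t/2\rceil})$. □

### 4.2. Simulating group tests with membership queries

We would like to apply Lemma 3 with $S$ equal to the set of atoms of the target. To test a set of atoms, we can falsify them in a positive scene and ask whether the scene is still positive. The difficulty is that different queries may be satisfied through different matchings. The next lemma shows that the answers can nevertheless be made consistent.

For a set $T$ of atoms over $j$ variables, let $T_1$ and $T_0$ be its atoms of value 1 and value 0. A *twist* of $T$ is a set $\alpha T_1\cup\beta T_0$ with $\alpha,\beta\in\mathrm{Sym}(j)$.

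**Lemma 4.** Let $\Pi$ be a deterministic polynomial time procedure that makes at most $Q$ group tests on an arbitrary set of atoms. Given one scene in $[T]$, we can obtain the output of $\Pi$ on some twist of $T$ in polynomial time, using at most $4(2j!+1)Q$ membership queries to $[T]$.

*Proof.* Keep two scenes $y,z\in[T]$, both initially equal to the given scene. For a set $A$ of atoms, let $y^A$ be obtained from $y$ by making every atom of $A_1$ false. Let $z^A$ be obtained from $z$ by making every atom of $A_0$ false. Say that $A$ *passes* if $y^A$ and $z^A$ are both positive. This takes two queries to check.

Run $\Pi$. If a test $A$ passes, answer miss and replace $y,z$ by $y^A,z^A$. Otherwise answer hit. Cut the run off if $\Pi$ tries to exceed its bounds on tests or time. When the run is over, check each test that was answered hit once more, using the current $y$ and $z$. If some such $A$ now passes, replace $y,z$ by $y^A,z^A$ and restart $\Pi$ with these scenes. Note that values in $y$ only ever decrease, and values in $z$ only ever increase.

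Suppose a run is not followed by a restart. Choose $\alpha,\beta$ so that the final $y$ obeys $\alpha T$ and the final $z$ obeys $\beta T$, and put $S=\alpha T_1\cup\beta T_0$. If $A$ was answered miss, then the atoms of $A_1$ are still false in $y$ and those of $A_0$ are still false in $z$. Hence $A\cap S=\emptyset$. Conversely, if $A\cap S=\emptyset$, then $y^A$ obeys $\alpha T$ and $z^A$ obeys $\beta T$. So $A$ passes at the end of the run and cannot have been answered hit. All answers in this run were therefore correct for $S$. In particular, the run was not cut off.

It remains to count restarts. Suppose $A$ causes one. Let $\bar y,\bar z$ be the scenes at the time $A$ was answered hit, and suppose that $\bar y^A$ was negative. The scene $y$ after the restart obeys some $\pi T$, and $y\le\bar y^A\le\bar y$ value by value. So $\bar y^A$ obeys $\pi T_1$. Being negative, it does not obey $\pi T_0$, and hence neither does $\bar y$.

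Thus the set of $\pi$ for which $y$ obeys $\pi T_0$ has grown since the start of the run. This set never shrinks. If instead $\bar z^A$ was negative, the same reasoning applies to the set of $\pi$ for which $z$ obeys $\pi T_1$. Hence there are at most $2j!$ restarts. □

### 4.3. Sample size required with a given number of queries

**Theorem 2.** For fixed $k$, existential conjunctive concepts over Boolean relations can be learned in polynomial time from positive examples and membership queries, with any of the following resources:

(i) no queries and $O\big((n^w+\log\frac1\delta)/\epsilon\big)$ examples;

(ii) for any integer $1\le r\le n$, $O(r\log^2n)$ queries and
$$O\Big(\frac1\epsilon\Big(\frac{n^w\log n}{r^{\lceil w/2\rceil}}+\log\frac1\delta\Big)\Big)$$
examples;

(iii) $O(n)$ queries and $O\big(\frac1\epsilon\log\frac2\delta\big)$ examples.

The hypothesis $h$ is always contained in the target, and $P(h)\ge1-\epsilon$ with probability at least $1-\delta$. It can be evaluated in polynomial time, but need not be existential conjunctive.

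*Proof.* In each case we construct an $h$ that lies inside the target, contains all the examples, and belongs to a finite class $\mathcal H$ that does not depend on the sample. The probability that some member of $\mathcal H$ with $P(h)<1-\epsilon$ contains all $m$ examples is at most $|\mathcal H|e^{-\epsilon m}$. So $(\ln|\mathcal H|+\ln\frac1\delta)/\epsilon$ examples suffice (Blumer, et al., 1987).

We define $h$ separately for each number $j\le k$ of objects. If no example has $j$ objects, then $h$ rejects all such scenes. Otherwise, the $j$-object scenes of the target form a set $[T]$, and we have one of them. Let $V$ be the set of all atoms over $j$ variables, so that $2n\le|V|\le2k^2n$.

For $E\subseteq V$ and $\rho\in\mathrm{Sym}(j)$, write $E^\rho=E_1\cup\rho E_0$. For any twist $S=\alpha T_1\cup\beta T_0$, the permutation $\rho^*=\alpha\beta^{-1}$ gives $S^{\rho^*}=\alpha T$, and so $[S^{\rho^*}]=[T]$.

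We begin with (ii). For each $\rho$, let
$$H_\rho=\{E\subseteq V:\ |E|\le w\text{ and some $j$-object example is not in }[E^\rho]\}.$$
Let $\Pi$ apply Lemma 3, with $t=w$, to each $H_\rho$ in turn. By Lemma 4, $O(r\log^2n)$ membership queries give us its outputs $G_\rho$ for a single twist $S$ of $T$. Let $h$ accept a $j$-object scene $y$ if and only if

> for every $\rho$, each $E\subseteq V$ with $|E|\le w$ and $y\notin[E^\rho]$ contains a member of $G_\rho$.

By Lemma 3(i), every $j$-object example is accepted.

To see that no negative scene is accepted, note that $[E^{\rho^*}]\supseteq[T]$ for every $E\subseteq S$. Hence $S$ contains no member of $H_{\rho^*}$, and by Lemma 3(ii) it contains no member of $G_{\rho^*}$. If $y\notin[T]$, then Lemma 1 gives an $E\subseteq S$ with $|E|\le w(j)\le w$ and $y\notin[E^{\rho^*}]$. This $E$ contains no member of $G_{\rho^*}$, so $y$ is rejected.

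The hypothesis is determined by a constant number of families $G_\rho$, and each member of a family takes $O(\log n)$ bits to describe. Lemma 3(iii) now gives $\ln|\mathcal H|=O(n^w r^{-\lceil w/2\rceil}\log n)$.

For (i), use the same hypothesis with $G_\rho=H_\rho$, and take $S=T$ in the analysis. No queries are needed. There are $O(n^w)$ sets of at most $w$ atoms, so $\ln|\mathcal H|=O(n^w)$.

For (iii), let $\Pi$ test every singleton, so that Lemma 4 returns a twist $S$ itself. On $j$-object scenes, let $h$ be the intersection of those sets $[S^\rho]$ that contain all the $j$-object examples. One of them is $[T]$, so $h$ lies inside the target. The collection of all the sets $[S^\rho]$ equals $\{[T_1\cup\rho T_0]:\rho\in\mathrm{Sym}(j)\}$, which depends only on the target. Hence $|\mathcal H|=O(1)$. □

Parts (i) and (iii) are the easy ends of the range. Part (iii) adapts the usual method of flipping the bits of a positive example (Valiant, 1984; Angluin, 1988). Since $[T]$ is a DNF formula with at most $j!$ terms, polynomial learnability with two-sided error already follows from Blum and Rudich (1995). We include part (iii) because it locates the jump in sample size within a constant factor.

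**Corollary.** Fix $k\ge2$, and let $m(n,q,\epsilon)$ be the least number of examples with which a cautious learner can learn existential conjunctive concepts over Boolean relations using $q$ subset queries. There are constants $c_k,C_k>0$ such that, for large $n$ and $\epsilon\le1/4$, we have $m(n,0,\epsilon)=\Theta(n^w/\epsilon)$ and
$$\Omega\Big(\frac{n^w}{\epsilon q^{\lceil w/2\rceil}}\Big)\le m(n,q,\epsilon)\le O\Big(\frac{n^w(\log n)^{w+2}}{\epsilon q^{\lceil w/2\rceil}}\Big)\qquad\text{for }1\le q\le c_kn,$$
while $m(n,q,\epsilon)=O(1/\epsilon)$ for $q\ge C_kn$.

*Proof.* The lower bounds follow from Theorem 1, using $q=1$ for a learner that makes no queries. For the upper bounds, take $\delta=1/8$ in Theorem 2. In the middle range, put $r=\lfloor q/(C\log^2n)\rfloor$ for a suitable constant $C$, and use part (ii) if $r\ge1$ and part (i) if $r=0$. □

## 5. Extensions and open problems

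Our lower bound allows subset queries, whereas our algorithms use only membership queries. For cautious learning over Boolean relations with fixed $k$, the two therefore give the same trade-off in the ranges covered by the corollary, up to logarithmic factors. We do not know whether those factors are necessary. Nor do we know how the sample size falls between $c_kn$ and $C_kn$ queries. Our constants depend heavily on $k$, and it would be useful to have bounds that remain informative when $k$ grows with $n$.

Proposition 2 shows that the Boolean trade-off does not extend unchanged to linear attributes. The exact dependence on the number of values remains open, as does the case of tree-structured attributes.

Finally, our lower bounds concern information, and they do not apply to a learner that uses negative examples and is allowed errors on both sides. For such a learner the obstacle is computational. Theorem 2(i) gives a running time of $n^{O(k^4)}$ without queries, and Lemma 2 shows that the problem without queries is at least as hard as learning DNF formulae with $w(k)$ terms. Whether the exponent of the running time must grow like $k^4$ is open.

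## Notes

1. Haussler identifies containment of concepts with the existence of an embedding between their concept graphs. When atoms of both values occur, an embedding is sufficient for containment but not necessary. For example, a two-edge path from an object with $A=1$ to an object with $A=0$ must contain a single edge of that kind, although neither edge is forced to be the one. Our results hold for an oracle of either sort. The two agree on nonempty queries about the targets of Theorem 1, Proposition 2 allows arbitrary questions, and our algorithms ask only about completely described scenes.
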